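# Non-crossing quantile regression in the tails with many covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How many observations must lie above a linear regression quantile before it can be estimated, when the number of covariates $p$ grows and no coefficient is assumed to vanish? The minimax rate is found for independent, centred covariates in a cube, with $p\le n^{1-\kappa}$, when the conditional tails are smooth, comparable across the cube, and have extreme value index $\xi\notin\{-1/2,-1/4\}$. For a power-law tail scale and $n\ge 2p^2$, consistent estimation is possible exactly when the expected number of exceedances is of larger order than $\log p$ if $\xi>-1/4$, than $p^{2+1/(2\xi)}$ if $-1/2<\xi<-1/4$, and than $p$ if $\xi<-1/2$. The rate is attained by unpenalized non-crossing quantile regressions fitted in sequence to disjoint subsamples. For $0<\xi<1$ and $p^2=o(n)$ it is also attained by the usual simultaneous non-crossing estimator, fitted at finitely many central and tail levels. Non-crossing constraints can thus give consistency where classical quantile regression is inconsistent.

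*Some key words:* Crossing quantile curves; Extremal quantile regression; Extreme value index; High-dimensional regression; Minimax rate; Phase transition.

## 1. INTRODUCTION

Many applications of quantile regression (Koenker, 2005) concern levels at which very little data is available. Jagger and Elsner (2009) related the wind speeds of 422 tropical cyclones to four climate variables. At the 99th percentile, about four storms are expected to lie above a plane with five unknown coefficients.

Bondell, Reich, and Wang (2010) reanalysed these data by fitting several quantiles at once, under the constraint that the planes do not cross on a cube of covariate values. In their simulations the constraint improved accuracy, most of all in the tail and with many predictors. With 100 observations and ten predictors, it lowered the root mean integrated squared error by 10% at the median and by 26% at the 99th percentile. They attributed this to strength being borrowed across levels. Their theory, for fixed dimension and levels bounded away from zero and one, shows instead that the constrained and classical estimators are asymptotically equivalent. It leaves open how much strength can be borrowed, and how far into the tail this allows one to go.

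Let $k$ be the expected number of observations above the quantile of interest. For fixed dimension, Chernozhukov (2005) showed that the classical estimator has error of order $k^{-1/2}$, relative to the scale of the tail, and Wang, Li, and He (2012) extrapolated from such estimates to more extreme levels. For growing dimension, most results concern central levels (Belloni and Chernozhukov, 2011; Belloni et al., 2019). The closest work in the tail is that of Tang, Wang, and Li (2024), who study an $\ell_1$-penalized estimator for heavy-tailed responses. They assume that only $s$ covariates affect the tail, and require $k$ to exceed $(ns\log p)^{1/2}$. Chen and Zhou (2026) treat high-dimensional extremes through generalized linear models.

Szendrei, Bhattacharjee, and Schaffer (2024) pointed out that non-crossing on a cube is a fused lasso constraint, since it bounds the $\ell_1$ norm of the change in the slopes. That observation is the starting point here. Minimax rates over a single $\ell_1$ ball are classical (Donoho and Johnstone, 1994; Tsybakov, 2003; Raskutti, Wainwright, and Yu, 2011), and sign constraints are known to regularize least squares (Slawski and Hein, 2013). A tail quantile, however, is an unrestricted central plane plus a growing number of increments. Each increment lies in a ball of a different radius and is seen through a different number of observations.

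In this paper the minimax rate for this problem is determined, for independent covariates and smooth tails, in all three domains of attraction apart from two critical indices. Besides the familiar change of regime at $\xi=-1/2$ (Smith, 1985, 1994), there is a second one at $\xi=-1/4$, which does not arise in fixed dimension. The optimal procedure is a version of the stepwise method of Wu and Liu (2009). The simultaneous estimator is then shown to be optimal for $0<\xi<1$ and $p^2=o(n)$.

## 2. NON-CROSSING ESTIMATION OF TAIL QUANTILES

### 2·1. *Moving into the tail*

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$, where $x\in\mathcal D=[-1,1]^p$, and let $z=(1,x^T)^T$. Levels are indexed by their exceedance probability. Thus the conditional $(1-u)$th quantile is $z^T\beta(u)$, and its check function is $\rho_{1-u}(e)=e_+-ue$. The target is $\beta(\alpha)$, where $\alpha=k/n\to0$ and $k\ge1$. Error is measured by the root integrated squared error, through the norm $\|b\|=\{E(z^Tb)^2\}^{1/2}$.

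The plane $z^Tb'$ lies above $z^Tb$ on $\mathcal D$ exactly when $b'-b$ belongs to the cone
$$\mathcal C=\Big\{\gamma:\ \gamma_0\ge\sum_{j=1}^p|\gamma_j|\Big\}.$$
This is the constraint of Bondell et al. (2010), written for a centred cube. Note that
$$\|b\|_1=\max_{x\in\mathcal D}|z^Tb|,\qquad \|\gamma\|_1\le2\gamma_0\quad(\gamma\in\mathcal C).\tag{1}$$

The *outward estimator* halves the exceedance probability at each step. Let $\alpha_t=2^{T-t}\alpha$ for $t=0,\ldots,T$, with $T$ chosen so that $1/4<\alpha_0\le1/2$. Put
$$N_0=\max\{k,\min(p^2,n/2)\},$$
let $t_*$ minimize $|\log(n\alpha_t/N_0)|$, and let $h_t=1+\min(|t-t_*|,T-t)$. Since $\sum_th_t^{-2}<4$, the data contain disjoint subsamples $I_0,\ldots,I_T$ of sizes $n_0=\lfloor n/2\rfloor$ and $n_t=\lfloor n/(8h_t^2)\rfloor$ for $t\ge1$. Let $\hat b_0$ be a pilot estimator of $\beta(\alpha_0)$ computed from $I_0$, by default the classical regression quantile. For $t=1,\ldots,T$, take any
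$$\hat b_t\in\mathop{\rm argmin}_{b\,\in\,\hat b_{t-1}+\mathcal C}\ \sum_{i\in I_t}\rho_{1-\alpha_t}(y_i-z_i^Tb).\tag{2}$$
Each step is a linear program. There is no penalty, and nothing about the tail needs to be known.

For very short tails it is better to start near the upper endpoint. The *inward estimator* computes the classical regression quantile $\hat b_0$ at level $Kp/n$ from half of the data, where $K$ is a constant. It then minimizes the check loss at level $\alpha$ on the other half, over $b\in\hat b_0-\mathcal C$.

### 2·2. *Minimax properties*

Fix a positive, continuously differentiable function $a$ on $(0,3/4]$ such that $ua'(u)/a(u)\to-\xi$ as $u\to0$. This is the scale of the tail, and $\xi$ is the extreme value index (de Haan and Ferreira, 2006). Fix also $0<\sigma\le1$ and $L>1+\sup_u|ua'(u)/a(u)|$. The assumptions are as follows.

1. The components of $x$ are independent, take values in $[-1,1]$, and have mean zero and variance at least $\sigma^2$.
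2. The conditional distribution of $y$ is continuous. For $0<u\le3/4$ its $(1-u)$th quantile is $z^T\beta(u)$, where $\beta$ is twice continuously differentiable.
3. For all $x\in\mathcal D$ and $0<u\le3/4$, the quantile density $s(u,x)=-z^T\beta'(u)$ satisfies
$$L^{-1}\le us(u,x)/a(u)\le L,\qquad u\,|\partial s(u,x)/\partial u|\le Ls(u,x).$$

For a given covariate distribution satisfying Condition 1, let $\mathcal M$ be the class of models satisfying Conditions 2 and 3.

Condition 3 is the tail version of the usual bounds on the conditional density and its derivative. It allows any vector to be added to the whole curve $\beta$, and it allows every slope to vary with the level. For large enough $L$ it covers the model $y=z^T\theta+(1+x^T\vartheta)e$, with $\theta$ arbitrary and $\|\vartheta\|_1$ bounded below one. Here $e$ may be normal, with $\xi=0$, Student with $\nu$ degrees of freedom, with $\xi=1/\nu$, or generalized Pareto, with $a(u)=u^{-\xi}$.

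The gap between the quantiles at levels $\alpha$ and $2\alpha$ has order $a(\alpha)$. An estimator $\hat b$ is therefore called consistent if $\|\hat b-\beta(\alpha)\|/a(\alpha)\to0$ in probability. Define
$$\psi(m)=\begin{cases}\{\log(ep^2/m)/m\}^{1/2},&m\le p^2,\\ p/m,&m\ge p^2,\end{cases}\qquad N=\begin{cases}N_0,&\xi>-1/2,\\ p,&\xi<-1/2,\end{cases}$$
and
$$r_n^2=\psi(k)+\Big\{\frac{a(N/n)}{a(k/n)}\Big\}^2\frac pN.\tag{3}$$

**THEOREM 1.** *Assume Condition 1. Let $\xi\notin\{-1/2,-1/4\}$, $p\to\infty$ and $p\le n^{1-\kappa}$ for some fixed $\kappa>0$.*

*(i) There is $c>0$ such that, for all large $n$ and every estimator $\hat b$,*
$$\sup_{\mathcal M}P\{\|\hat b-\beta(\alpha)\|\ge c\min(1,r_n)\,a(\alpha)\}\ge c.$$

*(ii) Suppose that $r_n\to0$. For each $\eta>0$ there is $C<\infty$ such that, for all large $n$,*
$$\sup_{\mathcal M}P\{\|\hat b-\beta(\alpha)\|>Cr_n\,a(\alpha)\}\le\eta.$$
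*Here $\hat b$ is the outward estimator $\hat b_T$ if $\xi>-1/2$. If $\xi<-1/2$, it is the inward estimator, with $K$ sufficiently large in terms of $\eta,a,L$ and $\sigma$.*

Uniformly consistent estimation is thus possible if and only if $r_n\to0$. For $\xi\ge0$ this is equivalent to $k/\log p\to\infty$. Table 1 evaluates (3) for a power-law scale.

Table 1. *Minimax rates when $a(u)=u^{-\xi}$ and $k\le p^2\le n/2$.*

| Index | Order of $r_n^2$ | Consistency is possible if and only if |
|---|---|---|
| $\xi>-1/4$ | $\psi(k)$ | $k/\log p\to\infty$ |
| $-1/2<\xi<-1/4$ | $k^{2\xi}p^{-4\xi-1}$ | $k/p^{2+1/(2\xi)}\to\infty$ |
| $\xi<-1/2$ | $\psi(k)+(k/p)^{2\xi}$ | $k/p\to\infty$ |

The value $-1/4$ can be understood as follows. At a level with $m\le p^2$ exceedances, non-crossing permits a change in the slopes with $\ell_1$ norm of order $a(m/n)$. If it is spread over $m^{1/2}$ covariates, the change cannot be located, and it is inherited by every higher quantile. Its Euclidean norm has order $a(m/n)m^{-1/4}$, which is proportional to $m^{-\xi-1/4}$. For $\xi>-1/4$ the worst such change is at the target level itself. For $-1/2<\xi<-1/4$ it is at the much more central level $m=p^2$. For $\xi<-1/2$, the observations near the endpoint reveal inherited changes, and strength is borrowed from above.

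The next theorem gives the upper bound for an arbitrary pilot. It does not require $p<n$, and it also controls the conditional exceedance probability $S(\cdot\mid x)=P(y>\cdot\mid x)$.

**THEOREM 2.** *Assume Conditions 1–3, with $\xi>-1/2$ and $\xi\ne-1/4$. Suppose that $\|\hat b_0-\beta(\alpha_0)\|=O_p(\varepsilon_n)$, where $\varepsilon_n\le n^{-\kappa}$ for some $\kappa>0$, and that*
$$\tilde r_n^2=\psi(k)+\frac{\varepsilon_n^2+a(N_0/n)^2\psi(N_0)}{a(\alpha)^2}\to0.$$
*Then, with $E_x$ denoting expectation over a new covariate vector,*
$$\frac{\|\hat b_T-\beta(\alpha)\|}{a(\alpha)}=O_p(\tilde r_n),\qquad E_x\Big\{\frac{S(z^T\hat b_T\mid x)}{\alpha}-1\Big\}^2=O_p(\tilde r_n^2).$$
*The bounds are uniform over any subset of $\mathcal M$ on which the pilot bound is uniform.*

For example, when $p>n$ and $\beta(\alpha_0)$ is sparse, the pilot may be the penalized estimator of Belloni and Chernozhukov (2011). If the pilot converges at a polynomial rate and $\xi\ge0$, then $k/\log p\to\infty$ again suffices, with no sparsity at any other level.

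The main difficulty is that the number of steps in (2) can be of order $\log n$, and the true plane need not be feasible at any of them. An oracle inequality losing a constant factor at each step would lose a power of $n$ overall. Lemma 3 in the Appendix shows that the inherited error is passed on with factor $1+o(1)$, apart from a part that is small in $\ell_1$ norm and is absorbed at the next step.

## 3. THE SIMULTANEOUS ESTIMATOR

Consider now the estimator of Bondell et al. (2010), which uses the full sample at every level. For levels $u_1>\cdots>u_q$ and fixed positive weights $\pi_t$, it minimizes
$$\sum_{t=1}^q\pi_t\sum_{i=1}^n\rho_{1-u_t}(y_i-z_i^Tb_t)\quad\text{subject to } b_t-b_{t-1}\in\mathcal C\quad(t=2,\ldots,q).\tag{4}$$
Let $q$ be fixed. Suppose that each level is either central, meaning a constant in $(0,1/2]$, or in the tail, meaning a constant multiple of $\alpha$, and that both kinds occur. Define
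$$\Gamma=\frac1{a(\alpha)}\int_\alpha^{1/2}\frac{a(u)}u\,du.$$

**THEOREM 3.** *Assume Conditions 1–3, with $\xi<1$, $p^2/n\to0$ and $\Gamma\psi(k)\to0$. At each tail level, any solution of (4) satisfies, uniformly over $\mathcal M$,*
$$\|\hat b_t-\beta(u_t)\|/a(\alpha)=O_p[\{\Gamma\psi(k)\}^{1/2}].$$
*Independence in Condition 1 may be replaced by the assumptions that the eigenvalues of $E(xx^T)$ are at least $\sigma^2$ and that $E(z^Tb)^4\le C\|b\|^4$ for all $b$.*

If $0<\xi<1$ then $\Gamma$ is bounded, so the simultaneous estimator attains the rate in Theorem 1. For normal or exponential errors $\Gamma$ has order $\log(1/\alpha)$, and it suffices that $k/\{\log p\,(\log n)^2\}\to\infty$. The following comparison shows that the gain is due to the constraint.

**PROPOSITION 1.** *Assume Conditions 1–3, with $\xi<1/2$, $p/n\to0$ and $k\log n=o(p)$. There is $c>0$ such that, with probability tending to one, every classical regression quantile $\tilde b$ at level $\alpha$ has $\|\tilde b-\beta(\alpha)\|\ge c\,a(\alpha)$.*

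For instance, take normal errors, or Student errors with more than two degrees of freedom, and let $p=\lfloor n^{1/3}\rfloor$ and $k=(\log n)^4$. The classical estimator is inconsistent. Fitting the median alongside it and forbidding the two planes to cross makes it consistent.

It is not shown here that (4) is minimax for $\xi\le0$, or that the sample splitting in (2) can be dropped. The exact rates at $\xi=-1/2$ and $\xi=-1/4$ are also left open.

## APPENDIX

### *Preliminary results*

Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $n,p,k$ or the member of $\mathcal M$. In the lemmas they depend only on $a,L,\sigma$ and on constants in the hypotheses. Let $|b|$ be the Euclidean norm, $\Sigma=E(zz^T)$ and $\langle b,b'\rangle=b^T\Sigma b'$. Then $\sigma|b|\le\|b\|\le\|b\|_1$, and the intercept of $b$ is at most $\|b\|$ in modulus. The Hoeffding and Paley–Zygmund inequalities give
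$$P(|z^Tb|>t\|b\|)\le2e^{-ct^2},\qquad P(|z^Tb|\ge\|b\|/2)\ge c.\tag{A1}$$
Integrating $a'/a$ gives, for each fixed $\iota>0$,
$$(u/u')^{\xi-\iota}\lesssim a(u')/a(u)\lesssim(u/u')^{\xi+\iota}\qquad(0<u'\le u\le3/4).\tag{A2}$$
Also, $m\psi(m)$ is nondecreasing and at most $p$, while $m^{1/2}\psi(m)$ is nonincreasing.

In this subsection $\alpha\le1/2$ is any level, $a=a(\alpha)$ and $Q=z^T\beta(\alpha)$. Sums run over a sample of size $n'$, and $m=n'\alpha$. By Condition 3 there is $c_0>0$ such that, on $[Q-c_0a,Q+c_0a]$, the function $S(\cdot\mid x)$ lies in $[\alpha/2,3\alpha/2]$, the density has order $\alpha/a$, and its derivative is $O(\alpha/a^2)$. Consequently, for every real $d$,
$$|\alpha-S(Q+d\mid x)-d/s(\alpha,x)|\le C\{\alpha+S(Q+d\mid x)\}\,d^2/a^2.\tag{A3}$$
This follows from Taylor's theorem if $|d|\le c_0a$, and from the triangle inequality otherwise.

For $0<B\le\infty$ and $r>0$, put
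$$R_m(B,r)=\min\{r(p/m)^{1/2},\ B\psi(m)+r\psi(m)^{1/2}\}.$$

**LEMMA 1.** *Let $(z_i,\phi_i,\lambda_i)$ be independent and identically distributed, where $\phi_i$ is a $\lambda_i$-Lipschitz function, $\phi_i(0)=0$ and $E\lambda_i^2\lesssim\alpha$. Then*
$$E\sup_{\|b\|_1\le B,\ \|b\|\le r}\Big|m^{-1}\sum_i\{\phi_i(z_i^Tb)-E\phi_i(z_i^Tb)\}\Big|\lesssim R_m(B,r).$$

*Proof.* By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the left side is at most $4E\sup|g^Tb|$. Here $g=m^{-1}\sum_i\pm\lambda_iz_i$, with independent random signs. Given the data, each $g_j$ is sub-Gaussian with variance factor $V=m^{-2}\sum_i\lambda_i^2$, and $EV\lesssim1/m$. The Cauchy–Schwarz inequality gives the bound $r(p/m)^{1/2}$, which suffices if $m\ge p^2$.

Otherwise let $t^2=V\log(ep^2/m)$. Conditionally on the data, $E(|g_j|-t)_+^2\le4Ve^{-t^2/(2V)}\le4Vm^{1/2}/p$. Now take expectations in
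$$|g^Tb|\le t\|b\|_1+|b|\Big\{\sum_j(|g_j|-t)_+^2\Big\}^{1/2},$$
and use $Et\lesssim\psi(m)$ and $m^{-1/2}\le\psi(m)$. ∎

Write $\epsilon_i=y_i-z_i^T\beta(\alpha)$, and define the convex functions
$$\hat F(\Delta)=(ma)^{-1}\sum_i\{\rho_{1-\alpha}(\epsilon_i-az_i^T\Delta)-\rho_{1-\alpha}(\epsilon_i)\},\qquad F=E\hat F.$$
In the next two proofs the response is rescaled so that $a=1$.

**LEMMA 2.** *For all $\Delta$, $F(\Delta)\ge c\min(\|\Delta\|^2,\|\Delta\|)$. If $r\le1$ and $\omega\ge1$, then with probability at least $1-1/\omega$,*
$$\hat F(\Delta)\ge c\|\Delta\|^2-C\omega R_m(B,r)\quad\text{whenever }\|\Delta\|\le r,\ \|\Delta\|_1\le B.$$
*If $\omega(p/m)^{1/2}$ is sufficiently small, then with probability at least $1-1/\omega$ the classical estimator has error at most $C\omega a(p/m)^{1/2}$.*

*Proof.* The $i$th summand of $\hat F$ is at least $\phi_i(z_i^T\Delta)$, where
$$\phi_i(d)=I(\epsilon_i>-c_0)\{(\epsilon_i-d)_+-(\epsilon_i)_+\}+\alpha d.$$
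The derivative of $E\{\phi_i(d)\mid x_i=x\}$ is $\alpha-S\{Q+\max(d,-c_0)\mid x\}$. It has the sign of $d$ and modulus at least $c\alpha\min(|d|,1)$. By the second part of (A1), $E\phi_i(z_i^T\Delta)\ge c\alpha\min(\|\Delta\|^2,\|\Delta\|)$, which gives the first claim. The second follows from Lemma 1, with $\lambda_i=I(\epsilon_i>-c_0)+\alpha$, and Markov's inequality.

For the last claim take $B=\infty$ and $r=C'\omega(p/m)^{1/2}$, with $C'$ large. Then $\hat F>0=\hat F(0)$ on the sphere $\|\Delta\|=r$, and convexity places every minimizer inside it. ∎

**LEMMA 3.** *Let $b=\beta(\alpha')+v+w$ be nonrandom, and let $\hat b$ minimize the check loss at level $\alpha$ over one of the following sets:*

*(a) $b+\mathcal C$, where $\alpha'=2\alpha\le1/2$ and $E\{S(z^Tb\mid x)/\alpha\}^4\le272$;*

*(b) $b-\mathcal C$, where $\alpha'\le\alpha/2$ and $\xi<0$.*

*There are $c_*>0$ and $C_*<\infty$ with the following property. Suppose that $\|v\|+\|w\|_1\le c_*a$, $\omega\ge1$ and $\omega\psi(m)^{1/2}\le c_*$. Then with probability at least $1-1/\omega$ one can write $\hat b=\beta(\alpha)+v'+w'$, where*
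$$\|v'\|\le\|v\|+C_*\|v\|^2/a+C_*\omega a\psi(m)^{1/2},\qquad\|w'\|_1\le C_*\|v\|.$$

*Proof. Step 1: the feasible set.* Use upper signs in case (a) and lower signs in case (b). Let $\delta=\pm\{\beta(\alpha)-\beta(\alpha')\}$. By Condition 3 and (A2), $c_1\le z^T\delta\le C$ on $\mathcal D$ for some $c_1>0$. In case (b) the upper bound uses $\xi<0$. The vector $\beta(\alpha)+\Delta$ is feasible exactly when $\Delta$ lies in
$$\mathcal U=\{\Delta:\ \delta\pm(\Delta-v-w)\in\mathcal C\}.$$
Let $\mathcal U_2=\{\Delta\in\mathcal U:\|\Delta\|\le2\}$. By (1),
$$\|\Delta-v-w\|_1\le c_1\ \Rightarrow\ \Delta\in\mathcal U,\qquad\quad\Delta\in\mathcal U_2\ \Rightarrow\ \|\Delta-v-w\|_1\le C_1.\tag{A4}$$

There is a plane $z^Tb^-$ that lies below $Q+z^T\Delta$ on $\mathcal D$ for all $\Delta\in\mathcal U_2$, and for which $W=S(z^Tb^-\mid x)/\alpha$ satisfies $EW^4\le C$. In case (a), take $b^-=b$. In case (b), take $z^Tb^-=Q+z^T(v+w)-C_1$. To check the moment bound there, let $d\ge0$ and $u=\min\{S(Q-d\mid x),3/4\}$. If $u\ge2\alpha$, then by (A2),
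$$d\ge\int_{u/2}^us(u',x)\,du'\ge c(u/\alpha)^{|\xi|/2}.$$
Hence $S(Q-d\mid x)\le C\alpha(1+d)^{2/|\xi|}$, and (A1) bounds $EW^4$.

*Step 2: the gradient.* Write $\alpha s(\alpha,x)=z^T\theta$, so that $\|\theta\|_1\le L$ by (1). Let
$$\varphi(x)=1/z^T\theta,\qquad\mu=E\varphi(x)\in[L^{-1},L],\qquad M=E\{\varphi(x)zz^T\}-\mu\Sigma.$$
On $\mathcal D$, $|\partial_j\varphi|\le L^2|\theta_j|$ and $|\partial_j\partial_l\varphi|\le2L^3|\theta_j\theta_l|$. We have $M_{00}=0$, $M_{0j}=E(x_j\varphi)$ and $M_{jj}=E\{(x_j^2-Ex_j^2)\varphi\}$. By independence, the last two are unchanged if the value of $\varphi$ at $x_j=0$ is subtracted from $\varphi$. Both are therefore at most $L^2|\theta_j|$ in modulus. Taking differences in both $x_j$ and $x_l$ gives $|M_{jl}|\le2L^3|\theta_j\theta_l|$ for distinct $j,l\ge1$. Thus $\sum_{j,l}|M_{jl}|\le C$.

Now $\nabla F(\Delta)=\alpha^{-1}E[z\{\alpha-S(Q+z^T\Delta\mid x)\}]$. For $\Delta\in\mathcal U_2$, (A3) shows that this equals $(\mu\Sigma+M)\Delta+E\{zg(x)\}$, where $|g|\le C(1+W)(z^T\Delta)^2$. The Cauchy–Schwarz inequality and (A1) give $Eg^2\le C\|\Delta\|^4$. The linear projection of $g$ has no larger norm, so
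$$\nabla F(\Delta)=\mu\Sigma(\Delta+\zeta_1+\zeta_2),\qquad\|\zeta_1\|_1\le C\|\Delta\|,\quad\|\zeta_2\|\le C\|\Delta\|^2,\tag{A5}$$
where $\zeta_1=(\mu\Sigma)^{-1}M\Delta$ and $\zeta_2=(\mu\Sigma)^{-1}E(zg)$.

*Step 3: the population minimizer.* By Lemma 2, $F$ has a minimizer $\Delta_*$ on $\mathcal U$. By (A4), $v\in\mathcal U_2$. Convexity and (A5) give $F(\Delta_*)\le F(v)\le v^T\nabla F(v)\le C\|v\|^2$. For small $c_*$, Lemma 2 then yields $\|\Delta_*\|\le C\|v\|\le1$.

Take $\zeta_1,\zeta_2$ from (A5) at $\Delta_*$, and put $\Lambda=\Delta_*+\zeta_1+\zeta_2$. For small $c_*$ we have $\|w+\zeta_1\|_1\le c_1$, so $v-\zeta_1\in\mathcal U$. Optimality of $\Delta_*$ gives
$$0\le\langle\Lambda,\ v-\zeta_1-\Delta_*\rangle=\langle\Lambda,\ v+\zeta_2-\Lambda\rangle.$$
Hence $\|\Lambda\|\le\|v\|+\|\zeta_2\|$, and
$$\|\Delta_*+\zeta_1\|\le\|v\|+C\|v\|^2.\tag{A6}$$

*Step 4: sampling error.* Let $\Delta_*+f\in\mathcal U$ with $\|f\|\le1$, and put $d_*=z^T\Delta_*$. Since $f^T\nabla F(\Delta_*)\ge0$,
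$$F(\Delta_*+f)-F(\Delta_*)\ge\alpha^{-1}E\int_0^{z^Tf}\{S(Q+d_*\mid x)-S(Q+d_*+t\mid x)\}\,dt\ge c\|f\|^2.$$
Indeed, the integral is always nonnegative, and it is at least $c\alpha\|f\|^2$ when $|d_*|\le c_0/2$ and $|z^Tf|\ge\|f\|/2$. By (A1), this event has probability bounded below if $c_*$ is small.

For such $f$, (A4) gives $\|f\|_1\le2C_1$. Both planes lie above $z^Tb^-$, so the change in the $i$th loss is $\phi_i(z_i^Tf)$, where
$$\phi_i(d)=I(y_i>z_i^Tb^-)\{(\epsilon_i-z_i^T\Delta_*-d)_+-(\epsilon_i-z_i^T\Delta_*)_+\}+\alpha d.$$
The indicator has mean $\alpha EW\lesssim\alpha$, so Lemma 1 applies. Take $r=C'\omega\psi(m)^{1/2}$, with $C'$ large and then $c_*$ small enough that $r\le1$. With probability at least $1-1/\omega$, every feasible $f$ with $\|f\|=r$ satisfies
$$\hat F(\Delta_*+f)-\hat F(\Delta_*)\ge cr^2-C\omega\{\psi(m)+r\psi(m)^{1/2}\}>0.$$
By convexity, $\hat f=\hat b-\beta(\alpha)-\Delta_*$ has $\|\hat f\|<r$. Take $v'=\Delta_*+\zeta_1+\hat f$ and $w'=-\zeta_1$, and use (A6). ∎

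### *Proof of Theorem 2*

Fix $\eta\in(0,1)$, on which constants may now depend. Write $a_t=a(\alpha_t)$, $\psi_t=\psi(n\alpha_t)$, $A_t=a_t\psi_t^{1/2}$ and $\omega_t=4h_t^2/\eta$. Then $\sum_t\omega_t^{-1}\le\eta$. For large $n$ we have $n_t\ge n/(16h_t^2)$, and so
$$\omega_t\psi(n_t\alpha_t)^{1/2}\le16h_t^3\psi_t^{1/2}/\eta.$$
Choose $C_0$ so that the pilot error is at most $C_0\varepsilon_n$ with probability at least $1-\eta$, and define
$$E_t=C_0\varepsilon_n+\frac{16C_*}\eta\sum_{j=1}^th_j^3A_j,\qquad e_t=E_t/a_t.$$

These deterministic sequences are bounded first. For $j\le t\le t_*$, the ratio $\psi_t/\psi_j$ has order $2^{t-j}$. For $t_*\le j\le t$, it lies between $2^{(t-j)/2}$ and $C2^{(t-j)/2}(1+t-j)^{1/2}$. By (A2), up to constant factors, $A_t$ therefore increases geometrically until $t_*$, because $\xi>-1/2$. After $t_*$ it increases geometrically if $\xi>-1/4$, and decreases geometrically if $\xi<-1/4$. Since $h_j\le h_t+|t-j|$ and $h_{t_*}=h_T=1$,
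$$E_T\lesssim\varepsilon_n+A_{t_*}+A_T\lesssim a(\alpha)\tilde r_n.$$
Moreover, for some $\varrho<1$,
$$e_t\lesssim n^{-\kappa/2}+\varrho^{T-t}\tilde r_n\qquad(0\le t\le T).\tag{A7}$$
If $\xi<0$, this follows from $E_t\le E_T$ and (A2). If $\xi\ge0$, then $a_t\gtrsim n^{-\kappa/2}$, which handles the pilot term, while
$$a_t^{-1}\sum_{j\le t}h_j^3A_j\lesssim h_t^3\psi_t^{1/2}\le(1+T-t)^32^{-(T-t)/4}\psi(k)^{1/2}.$$
As $2^T\le n$, (A7) implies that, for every $c>0$,
$$\sum_{t=0}^Te_t\to0,\qquad\sum_{t=0}^T16^{T-t}\exp(-c/e_t^2)\to0.\tag{A8}$$

Choose $C_2$ with $2C_*a_t/a_{t+1}\le C_2$ for all $t$. It will be shown by induction that, for large $n$ and outside an event of probability at most $2\eta$, $\hat b_t=\beta(\alpha_t)+v_t+w_t$ with
$$\|v_t\|\le E_t\prod_{j<t}(1+C_2e_j)\le2E_t,\qquad\|w_t\|_1\le2C_*E_t.\tag{A9}$$
The product is at most 2 by (A8). For $t=0$, take $w_0=0$.

Suppose that (A9) holds up to $t$, and condition on the subsamples $I_0,\ldots,I_t$. Let $S_t=S(z^T\hat b_t\mid x)$. The fitted planes do not cross, so for $j\le t$ the event $S_t>2\alpha_j$ implies $z^T\{\hat b_j-\beta(\alpha_j)\}<-c_0a_j$. By (A1) and (A9), this has probability at most $2\exp(-c/e_j^2)$. The intervals $(2\alpha_j,4\alpha_j]$, $j\le t$, cover $(2\alpha_t,1]$. Hence, by (A8), for all $n$ beyond a value not depending on $t$,
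$$E_x(S_t/\alpha_t)^4\le16+512\sum_{j\le t}16^{t-j}\exp(-c/e_j^2)\le17.\tag{A10}$$
This is the moment condition of Lemma 3(a) at level $\alpha_{t+1}$. Its other conditions, with $\omega=\omega_{t+1}$, hold because $\max_te_t\to0$. Thus, with conditional probability at least $1-1/\omega_{t+1}$,
$$\|v_{t+1}\|\le(1+C_2e_t)\|v_t\|+E_{t+1}-E_t,\qquad\|w_{t+1}\|_1\le2C_*E_t,$$
which gives (A9) at $t+1$.

At $t=T$, (A9) is the first assertion of the theorem. The second follows from (A3), (A10), (A1) and the Cauchy–Schwarz inequality. ∎

### *Proof of Theorem 1(ii)*

Let $\xi>-1/2$. By Lemma 2, the default pilot has $\varepsilon_n^2=p/n$. By (A2), $a(u)^2/u$ is bounded below, so $p/n\lesssim a(N/n)^2p/N$. Also $\psi(N)\le p/N$. Hence $\tilde r_n\lesssim r_n$, and Theorem 2 applies.

Let $\xi<-1/2$, and put $\omega=2/\eta$. For large $K$, Lemma 2 bounds the pilot error by $a(Kp/n)\lesssim r_na(\alpha)$, with probability at least $1-\eta/2$. By (A2), $r_n\to0$ forces $k/p\to\infty$, so eventually $Kp/n\le\alpha/2$. Apply Lemma 3(b) conditionally on the first half of the sample, with $v$ the pilot error and $w=0$. ∎

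### *Proof of Theorem 1(i)*

Extend $s_0(u)=a(u)/u$ to a positive, continuously differentiable function on $(0,1)$ that equals $1/(1-u)$ near 1, and let $Q_0'=-s_0$. With $U$ uniform and independent of $x$, consider the models
$$y=Q_0(U)+\chi(U)\,x^T\theta.\tag{A11}$$
Three choices of $\chi$ are used. Each has $\chi(\alpha)=1$, so the slope vector of $\beta(\alpha)$ is $\theta$. It suffices to bound the Euclidean error in $\theta$ from below.

Let $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$. Recall that $H^2$ is subadditive over independent observations, and that any test between two equally likely laws errs with probability at least $(1-H)/2$.

The first two choices are $\chi(u)=\chi_1(u/u_0)$ and $\chi(u)=\chi_2(u/u_0)$, with $u_0\le1/2$. Here $\chi_1$ is a smooth bump supported on $[1/2,3/2]$ with $\chi_1(1)=1$. The function $\chi_2$ is a smooth step, equal to 1 on $(0,1]$ and to 0 beyond $3/2$, and is used only when $\xi>-1/2$.

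If $\|\theta\|_1\le c_2a(u_0)$, then $t=x^T\theta$ satisfies $|t\chi'|+u|t\chi''|\le Cc_2s_0$. By the choice of $L$, (A11) then belongs to $\mathcal M$ for small $c_2$. Let $f_t$ be the density of $Q_0(U)+t\chi(U)$, and put $s_t=s_0-t\chi'$. Implicit differentiation shows that the survival function has $t$-derivative $\chi/s_t$, so the score for $t$ is $(\chi/s_t)'(U)$. Its modulus is at most $C/a(U)$, and it vanishes off the support of $\chi$. By (A2), the Fisher information is $O\{u_0/a(u_0)^2\}$ in both cases.

For each $y$, $f_t(y)^{1/2}$ is continuous in $t$, and continuously differentiable where positive. For the step, this uses $1/s_0(u)\to0$ as $u\to0$. Integrating in $t$ gives
$$H^2(f_t,f_{t'})\lesssim(t-t')^2u_0/a(u_0)^2.\tag{A12}$$

*A bump at the target level.* Take $\chi_1$ and $u_0=\alpha$. The ratio $f_t/f_0$ is bounded above and below, so (A12) also bounds the Kullback–Leibler divergence. For the whole sample, the divergence from $\theta=0$ is at most $Ck|\theta|^2/a(\alpha)^2$. Put
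$$\ell=1+\log\max(1,p^2/k),\qquad\nu=\big\lceil\min\{p,(k/\ell)^{1/2}\}/8\big\rceil,\qquad\lambda=\min\{1,(\ell/k)^{1/2}\}.$$
For large $p$ we have $\nu\le\min(p/4,2k^{1/2})$, so $\log(p/\nu)\gtrsim\ell$. Also $\nu\lambda\le2$ and $\nu\lambda^2\gtrsim\min\{1,\psi(k)\}$.

There is a set of binary vectors, each with $\nu$ ones, with pairwise Hamming distances at least $\nu/2$ and log-cardinality at least $0.2\,\nu\log(p/\nu)$ (Massart, 2007, Lemma 4.10). Multiply these vectors by $c_3\lambda a(\alpha)$. For small $c_3$ the resulting models lie in $\mathcal M$. Their divergences are at most $Cc_3^2\nu\ell$, which is less than one tenth of the log-cardinality. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives a squared error of at least $c\,a(\alpha)^2\min\{1,\psi(k)\}$, with probability bounded below. This is the first term in (3). It also covers the second term when $\xi>-1/2$ and $p^2\le k$.

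*A step at level $p^2/n$.* Suppose that $\xi>-1/2$ and $k<p^2\le n/2$, so that $N=p^2$. Take $\chi_2$ and $u_0=N/n$, and let the components of $\theta$ be $\pm c_3a(u_0)/p$, with independent fair signs. Then $\|\theta\|_1=c_3a(u_0)$. By (A12), changing one sign changes the law of the sample by $H^2\le Cc_3^2$. For small $c_3$, any estimator therefore gets each sign wrong with probability at least $1/3$. It follows that at least one sixth of the signs are wrong with probability at least $1/5$. The squared error is then at least $c\,a(u_0)^2/p=c\,a(N/n)^2p/N$.

*A shift of all levels.* It remains to obtain the second term in (3) when $\xi<-1/2$, or when $\xi>-1/2$ and $p^2>n/2$. Take $\chi\equiv1$, so that (A11) lies in $\mathcal M$ for every $\theta$.

Let $u_1=p/(16n)$, and let $\chi_3$ be a smooth function into $[0,1]$ that is 0 on $(0,1]$ and 1 beyond 2. Label observation $i$ as regular with probability $\chi_3(U_i/u_1)^2$, and reveal the labels to the estimator. The expected number of irregular observations is at most $p/8$, so with probability at least $3/4$ there are at most $p/2$ of them.

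Given a regular label, the error $Q_0(U)$ has density proportional to $f_0\chi_3^2$, with $\chi_3$ evaluated at $Q_0^{-1}(\cdot)/u_1$. Its square root is continuously differentiable on the real line. Its Fisher information for location is at most
$$C\int_{u_1}^1\{(1/s_0)'(u)\}^2du+Cu_1/a(u_1)^2\le J,\qquad J=C'\int_{u_1}^{3/4}a(u)^{-2}du.$$

Draw $\theta$ from $N(0,\varsigma^2I_p)$, with $\varsigma^2=1/(100nJ)$. Condition on the labels and on the covariates of the irregular observations, supposing that there are at most $p/2$ of these. Choose orthonormal vectors $o_1,\ldots,o_{\lfloor p/2\rfloor}$ orthogonal to those covariates. Changing the sign of $o_j^T\theta$ preserves the prior and does not affect the irregular observations. Given all the covariates, it changes the law of the responses by
$$H^2\le J(o_j^T\theta)^2\sum_{i\ {\rm regular}}(x_i^To_j)^2.$$
The regular covariates are independent of $o_j$, so this has mean at most $1/100$. Any estimator thus gets the sign of $o_j^T\theta$ wrong with probability at least $0.45$.

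Since $P(|o_j^T\theta|<\varsigma/10)<0.08$, the error in direction $o_j$ is at least $\varsigma/10$ with probability above $1/3$. As in the previous case, the squared error is at least $cp/(nJ)$, with probability bounded below. By (A2), $J\asymp1$ if $\xi>-1/2$, and $J\asymp u_1/a(u_1)^2$ if $\xi<-1/2$. The bound therefore has order $p/n$ or $a(p/n)^2$, respectively. In each remaining case this is the order of $a(N/n)^2p/N$. ∎

### *Proof of Theorem 3*

Only Lemmas 1 and 2 are used, and their proofs remain valid under the alternative assumptions on $x$. Write $b_t=\beta(u_t)+a(u_t)\Delta_t$. Up to an additive constant, the objective (4) divided by $n$ is $\sum_t\pi_tu_ta(u_t)\hat F_t(\Delta_t)$, where $\hat F_t$ is $\hat F$ at level $u_t$. Call its central and tail parts $M_1$ and $M_2$. Their coefficients have orders 1 and $\alpha a(\alpha)$, respectively.

Put $G=\Gamma a(\alpha)$, and note that $G$ and $\Gamma$ are bounded below. Fix $\omega\ge1$, and let
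$$r_1=c_4\min(1,Gp^{-1/2}),\qquad r_2=C_4\omega\{\Gamma\psi(k)\}^{1/2}\to0.$$

Fix any feasible central block with $\max\|\Delta_t\|\le r_1$. Its errors have $\ell_1$ norm at most $Cc_4G$. The true gap between the last central plane and each tail plane has order $G$ throughout $\mathcal D$. For small $c_4$, the true tail planes are therefore feasible. By (1), any feasible tail block with $\max\|\Delta_t\|\le1$ has $\max\|\Delta_t\|_1\le C\Gamma$.

Apply Lemma 2 with $(B,r)=(C\Gamma,r_2)$ at the tail levels, and with $(B,r)=(\infty,r_1)$ at the central levels. All the bounds hold on one event of probability at least $1-q/\omega$. On this event, for large $C_4$, $M_2$ is positive at feasible tail blocks with $\max\|\Delta_t\|=r_2$. By convexity, every minimizing tail block has $\max\|\Delta_t\|<r_2$, and the minimum $M_2^*$ satisfies
$$-C\omega^2\alpha G\psi(k)\le M_2^*\le0.$$

Now $\alpha G\psi(k)\le Gp/n=o(G^2/p)$. Also $\alpha G\psi(k)=\alpha a(\alpha)\Gamma\psi(k)=o(1)$, because $\xi<1$. Thus $M_2^*=o(r_1^2)$. Since $p/n=o(r_1^2)$, we have $M_1\ge cr_1^2$ whenever the central block has $\max\|\Delta_t\|=r_1$.

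The function $M_1+M_2^*$ is convex in the central block, is nonpositive at zero, and is positive on this boundary. Hence the central block of any solution lies inside the boundary, and its tail block has $\max\|\Delta_t\|<r_2$. ∎

### *Proof of Proposition 1*

Write $a=a(\alpha)$, and choose $c_5>0$ with $z^T\{\beta(\alpha)-\beta(2\alpha)\}\ge3c_5a$ on $\mathcal D$. The variables $U_i=S(y_i\mid x_i)$ are uniform and independent of the covariates. Let $I=\{i:U_i<2\alpha\}$ and $d_i=y_i-z_i^T\beta(2\alpha)$. Then $|I|=O_p(k)$. Condition 3 and (A2), with $\xi<1/2$, give $E\sum_{i\in I}d_i^2\lesssim ka^2$.

Since $|I|=o_p(p)$, the matrix with columns $x_i$, $i\in I$, has smallest singular value at least $\sigma p^{1/2}/2$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). The least-norm solution $v$ of $x_i^Tv=d_i$, $i\in I$, thus has $|v|^2=O_p(ka^2/p)$. Given $I$, the other covariates are independent of $v$. Hoeffding's inequality gives
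$$\max_{i\notin I}|x_i^Tv|=O_p\{a(k\log n/p)^{1/2}\}=o_p(a).$$

Let $b=\beta(2\alpha)+(c_5a,v^T)^T$, and let $\bar z$ be the average of the $z_i$. Since $p/n\to0$, with probability tending to one we have $|\bar z|\le2$, $\bar z^Tb\le\bar z^T\beta(\alpha)-c_5a$, and $y_i\le z_i^Tb$ for every $i$. Up to a constant, the classical objective at $b'$ is $\sum_i(y_i-z_i^Tb')_++k\bar z^Tb'$. Comparing its values at $\tilde b$ and $b$ gives $\bar z^T\tilde b\le\bar z^Tb$. Therefore $|\tilde b-\beta(\alpha)|\ge c_5a/2$. ∎
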